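# A sharp trade-off between steady-state error and link oscillations for passivity-preserving control of flexible-joint robots

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we prove that every exponentially stabilizing controller that keeps a flexible-joint robot passive at its links and motors must trade steady-state error for attenuation of the link oscillations. The robot has $n$ links, viscous damping and no gravity, and both quantities are measured on the linearization at the set point. Let $\theta$ be the normalized error under a constant torque offset, and $\mathcal F$ the integrated squared link velocity after impacts, relative to locked motors. Then $\mathcal F\ge F_*(\theta)\ge 1/(1+\sqrt\theta)$, where $F_*$ is an explicit curve that does not depend on the robot. Saturated, globally stabilizing port-Hamiltonian controllers without velocity measurements approach every point of this curve as the link damping tends to zero. For each fixed robot, they achieve a small attenuation $\eta=1-\mathcal F$ with the least possible error, $\theta=\eta^2(1+o(1))$. The saturated passivity-preserving controller of Wesselink, Borja and Scherpen needs an error of order at least $\eta$.

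## 1 Introduction

Passivity-based control regulates a mechanical system by reshaping its energy and adding dissipation. If the closed loop is port-Hamiltonian (pH) and only potential terms are added to the energy, the robot remains passive with respect to external torques. In a flexible-joint robot, however, the motors can extract energy from the links only by moving. A stiff position loop therefore works against the damping of the links.

Wesselink, Borja and Scherpen [1] designed a saturated controller that measures only positions, preserves the pH structure, and uses the natural damping to admit feedback from the links. The design was extended to other passive systems in [2]. The experiments in [1] show that better attenuation of the oscillations comes with a larger steady-state error. An integral-like term appears to remove this trade-off, but the pH structure is then lost. This leaves open whether a better structure-preserving controller could do the same.

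We answer this question for small signals. The main contributions are the following.

- A lower bound $\mathcal F\ge F_*(\theta)$ for all exponentially stabilizing controllers that preserve passivity at the links and the motors. They may have any order and may measure velocities (Proposition 3).
- Saturated, globally stabilizing pH controllers without velocity measurements that approach this bound for lightly damped links or, in a stated range of $\theta$, for light motors. For every fixed robot they attain its leading term as $\theta\to0$ (Propositions 4 and 5).
- A quadratic gap, for small attenuations, between the optimal error and that of the saturated pH controller of [1], whichever admissible gains it uses (Proposition 6).

Known passivity limits for elastic joints concern the stiffness that can be rendered [3] or the gains of a given architecture [4]. We are not aware of an earlier sharp bound that links static error and transient attenuation. Our argument is in the tradition of Bode and Fano [5, 6]. The closest mathematical result is the time–energy inequality of Gislason, Sabelli and Wood [7], reviewed in [8]: a probability density $\varrho$ of variance $\nu^2$ satisfies $\int\varrho^2\ge 3/(5\sqrt5\,\nu)$. It corresponds to the limit $\theta\to\infty$ of our curve. We also use the Itakura–Saito divergence, see [9], and a matrix form of Boole's substitution [10]. The control design borrows ideas from covariance control [11] and from the low-pass to band-pass transformation of filter theory.

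Section 2 states the problem, and Section 3 proves the lower bound. Section 4 contains the control design and the comparison with [1]. Section 5 concludes.

**Notation:** We write $\operatorname{sym}X=\frac12(X+X^*)$ and $\langle f\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}f(\omega)\,d\omega$, where transfer matrices are evaluated at $s=i\omega$. The $H^2$ norm is $\|\cdot\|_2$. For functions of time, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(0,\infty)$, and a hat denotes the Laplace transform. Rational matrices have real coefficients, and *stable* means no poles in $\operatorname{Re}s\ge0$. A stable, strictly proper $U$ satisfies
$$\langle U+U^*\rangle=\operatorname{sym}\lim_{s\to\infty}sU(s),\qquad \langle U\rangle=0\ \text{ if }U=O(s^{-2}).\tag{1}$$

## 2 Model and problem setting

We take the model of [1] with $n$ links and add external torques $d=(d_l,d_m)$:
$$\begin{aligned}\dot q&=\nabla_pH,\qquad \dot p=-\nabla_qH-\mathbf D\nabla_pH+\begin{bmatrix}0\\u\end{bmatrix}+d,\\ H&=\tfrac12p_l^\top M_l^{-1}(q_l)p_l+\tfrac12p_m^\top J^{-1}p_m+\tfrac12(q_l-q_m)^\top K(q_l-q_m).\end{aligned}\tag{2}$$
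Here $q=(q_l,q_m)$ and $p=(p_l,p_m)$ collect the link and motor variables, and $\mathbf D=\operatorname{diag}\{D,D_m\}$. The $n\times n$ matrices $M_l(q_l),J,K,D,D_m$ are symmetric and positive definite, and $M_l$ is smooth. For a set point $q_*$, let $M:=M_l(q_*)$.

A controller is a smooth system with finite-dimensional state $x_c$, input $(q,\dot q)$ and output $u$, such that $q_l=q_m=q_*$, $p=0$, $x_c=0$ is an equilibrium for $d=0$. Let $Y(s)$ be the transfer matrix from $d$ to $\dot q$ of the linearized closed loop, with blocks $Y_{ll},Y_{lm},Y_{ml},Y_{mm}$. The transfer matrix from $d$ to $q$ is $G:=Y/s$.

We call the controller **admissible** if the linearized closed loop is Hurwitz and
$$\Pi(\omega):=Y(i\omega)+Y(i\omega)^*\ge0\quad\text{for all }\omega.$$
The second condition is passivity. It follows from the first whenever the closed loop is pH with a Hamiltonian $H_d=H+\Phi(q,x_c)$ that has a minimum at the equilibrium, because then $\dot H_d\le d^\top\dot q$. The controllers in Propositions 1 and 2 of [1] are admissible, since the invariance arguments given there also apply to the linearizations.

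### Problem setting

To first order, a constant offset $d_m$ produces the link error $Cd_m$, where $C:=G_{lm}(0)$. Such an offset also represents a motor at rest inside a dead zone. We show below that $C=C^\top>0$, and that the static stiffness felt at the links is $K_e:=(K^{-1}+C)^{-1}$. The **error index** is
$$\theta:=\frac{\operatorname{tr}(D^{-1}\Delta)}{\operatorname{tr}(M^{-1}D)},\qquad \Delta:=K-K_e.\tag{3}$$
Note that $0<\Delta\le KCK$ and $\Delta=KCK+O(\|C\|^2)$.

The **oscillation index** is
$$\mathcal F:=\frac{2\,\|D^{1/2}Y_{ll}D^{1/2}\|_2^2}{\operatorname{tr}(M^{-1}D)}.\tag{4}$$
To interpret it, hit the links with each column of $D^{1/2}$ as an impulse, and add up the $n$ values of $\int_0^\infty\dot q_l^\top D\dot q_l\,dt$. Then $\mathcal F$ is this sum divided by its value for locked motors. The objective is to minimize $\mathcal F$ over the admissible controllers, for a given bound on $\theta$.

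Multiplying all positions by $D^{1/2}$ and all torques by $D^{-1/2}$ preserves (2), admissibility and both indices. **In the proofs we therefore take $D=I$, unless stated otherwise.** The link equation, which no controller can alter, then reads
$$W_1Y=[\,I\ \ 0\,],\qquad W_1(s):=[\,Ms+I+K/s\quad -K/s\,].\tag{5}$$
Moreover, $Y=\operatorname{diag}\{M,J\}^{-1}/s+O(s^{-2})$. With $P:=\Pi_{ll}$, (1) gives
$$\langle\Pi\rangle=\operatorname{diag}\{M,J\}^{-1},\qquad \mathcal F=\langle\operatorname{tr}P^2\rangle/\operatorname{tr}M^{-1}.\tag{6}$$

## 3 The trade-off

In this section, we bound $\theta$ from below by an integral of $P$. We then solve a scalar variational problem and reduce the case of $n$ links to it.

### 3.1 A Bode-type integral

Define
$$\Xi(\omega):=M\omega-K_e/\omega,\qquad N:=\tfrac12(I+i\Xi)P(I-i\Xi).$$
Links attached to locked motors by springs $K_e$ would give $N\equiv I$. The next result shows that any departure from this response is paid for in static error.

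**Proposition 1.** *Consider system (2), with $D=I$, and an admissible controller. Then:*

*(i) $C=C^\top>0$, and*
$$\langle\Pi/\omega^2\rangle=G(0)=\begin{bmatrix}K^{-1}+C&C\\C&C\end{bmatrix}.\tag{7}$$

*(ii) $2\langle N-I\rangle=\Delta$ and $\langle\ln\det N\rangle\ge0$. Consequently,*
$$\operatorname{tr}\Delta\ \ge\ 2\,\langle\operatorname{tr}N-n-\ln\det N\rangle.\tag{8}$$

*Proof.* To prove (i), note that $\Pi=i\omega(G(0)-G(0)^\top)+O(\omega^2)$ is nonnegative for both signs of $\omega$. Hence $G(0)$ is symmetric. Letting $s\to0$ in (5) gives $[K\ \ {-K}]\,G(0)=[I\ \ 0]$, which yields the form of $G(0)$. The matrix
$$U(s):=(G(0)-G(s))/s$$
is stable and strictly proper, and $U+U^*=\Pi/\omega^2$. Thus (7) follows from (1). Finally, $C=\langle\Pi_{mm}/\omega^2\rangle>0$ because $\Pi_{mm}\ge0$ and $\langle\Pi_{mm}\rangle>0$.

To prove (ii), let $W_2:=[-\Delta/s\ \ \ K/s]$, so that $W_1+W_2=[I+i\Xi\ \ \ 0]$ on the imaginary axis. From (5),
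$$W_1\Pi W_1^*=2I,\qquad W_2\Pi W_1^*=g(i\omega),$$
where
$$g(s):=W_2(s)Y(s)W_1(-s)^\top-\Delta/s.$$
Let $\Sigma:=W_2\Pi W_2^*$. Since $\Pi\ge0$, a Schur complement gives $\Sigma\ge\frac12gg^*$. As $\Pi/\omega^2$ is bounded, so is $\Sigma$. Therefore $g$ has no pole at $0$, and it is stable. At infinity, $Y(s)W_1(-s)^\top=-[I\ \ 0]^\top+O(s^{-1})$, so $g=O(s^{-2})$.

Now,
$$2N=2I+g+g^*+\Sigma\ \ge\ 2\left(I+\tfrac12g\right)\left(I+\tfrac12g\right)^*.$$
From (1) and (7),
$$2\langle N-I\rangle=\langle\Sigma\rangle=\Delta K^{-1}\Delta+K_e(K_e^{-1}-K^{-1})K_e=\Delta.$$
Write $\det(I+\frac12g)=\prod_j(s-z_j)/(s-w_j)$ with $\operatorname{Re}w_j<0$. This function is $1+O(s^{-2})$, so $\sum z_j=\sum w_j$. Hence, as in Bode's integral,
$$\langle\ln\det N\rangle\ge2\langle\ln|\det(I+\tfrac12g)|\rangle=\sum_j\big(|\operatorname{Re}z_j|+\operatorname{Re}w_j\big)\ge0.\qquad\square$$

**Remark 1.** The right-hand side of (8) is an Itakura–Saito divergence between $P$ and $2(I+\Xi^2)^{-1}$. Its proof uses passivity at the links and the motors jointly.

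### 3.2 The optimal curve

For $b\ge0$ and $j=0,1$, define
$$E_j:=\int_0^1r^{\,j-1/2}\sqrt{(1-r)(1+br)}\,dr,\qquad a:=\frac{4E_0^2}{\pi^2},$$
and
$$\theta_b:=a\Big(1-b+3b\frac{E_1}{E_0}\Big)-1,\qquad F_b:=\frac{\pi^2E_1}{E_0^3}.\tag{9}$$
Let $\lambda:=a^2b/4$, $\mu:=1+a(b-1)$ and $\psi(t):=t-1-\ln t$. For $\xi\in\mathbb R$, the function
$$L_\xi(\rho):=2\psi\big(\tfrac12(1+\xi^2)\rho\big)+\lambda\rho^2-\mu\rho$$
is strictly convex on $\rho>0$. Its minimizer $\rho_b(\xi)$ is the positive root of
$$1+\xi^2-2/\rho+2\lambda\rho-\mu=0.\tag{10}$$
Put $N_b:=\frac12(1+\xi^2)\rho_b$. By (10), $N_b=1+\frac12\mu\rho_b-\lambda\rho_b^2$.

We also need a time-domain description. A real $h\in L^2(0,\infty)$ is called a **prototype** if the solution of
$$\chi'+\chi=h,\qquad\chi(0)=\sqrt2$$
has $\|\chi\|=1$. In that case $(h,\chi)=1-\frac12\chi(0)^2=0$. We set
$$y(t):=(\chi(\cdot+t),\chi),\qquad F(h):=2\|y\|^2=\langle|\hat\chi|^4\rangle,\qquad\text{where }\ \hat\chi=\frac{\sqrt2+\hat h}{s+1}.$$

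**Proposition 2.** *The following statements hold.*

*(i) $\langle\rho_b\rangle=1$, $\langle\rho_b^2\rangle=F_b$ and $2\langle\psi(N_b)\rangle=\theta_b$.*

*(ii) The formula $F_*(\theta_b):=F_b$ defines a continuous decreasing function on $[0,\infty)$, and $\sqrt\theta\,F_*(\theta)\to6\pi/(5\sqrt5)$ as $\theta\to\infty$.*

*(iii) There is a prototype $h_b$ with $\|h_b\|^2=\theta_b$ and $F(h_b)=F_b$.*

*(iv) $F_*(\theta)\ge1/(1+\sqrt\theta)$.*

*Proof.* To prove (i), substitute $\rho=2r/a$ in (10). This gives $\xi^2=a(1-r)(1+br)/r$ with $0<r\le1$. Integrating over level sets,
$$\langle\rho_b^j\rangle=\frac j\pi\Big(\frac2a\Big)^j\sqrt a\,E_{j-1},\qquad j=1,2,$$
which proves the first two identities. Since $\psi(N_b)=O(\xi^{-4})$, integration by parts gives
$$2\langle\psi(N_b)\rangle=-2\Big\langle(N_b-1)\Big(\frac{\xi\rho_b'}{\rho_b}+2-\frac2{1+\xi^2}\Big)\Big\rangle.$$
The three terms contribute $\mu-\lambda F_b$, $4\lambda F_b-2\mu$ and $0$, respectively. Their sum is $3\lambda F_b-\mu=\theta_b$.

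To prove (ii), note that $a$ and $\lambda=\lambda_b$ increase strictly with $b$, and that $\rho_b(0)=2/a$. For $b'\ne b$, integrating $L_\xi(\rho_{b'})\ge L_\xi(\rho_b)$ therefore gives the strict inequality
$$\theta_{b'}+\lambda_bF_{b'}>\theta_b+\lambda_bF_b.$$
Combined with the same inequality for $b$ and $b'$ exchanged, it shows that $F_b$ decreases and $\theta_b$ increases. Both are continuous, and $\theta_0=0$. As $b\to\infty$, we have $E_0\sim\frac23\sqrt b$ and $E_1\sim\frac4{15}\sqrt b$. Hence $\theta_b\sim16b^2/(45\pi^2)$ and $F_b\sim9\pi^2/(10b)$, which completes (ii).

To prove (iii), let $w:=1/(1+\xi^2)$. Then $N_b$ is the positive root of $N=1+\mu wN-4\lambda w^2N^2$. This root is simple, hence analytic in $w\in[0,1]$. Under the map $z=(1-s)/(1+s)$, the function $\ln N_b$ thus becomes even and real-analytic on the unit circle. Consequently, there is a function $\ell(s)$, analytic in $\operatorname{Re}s\ge0$ and at infinity, and real for real $s$, with
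$$2\operatorname{Re}\ell(i\xi)=\ln N_b(\xi),\qquad\ell(\infty)=0.$$
Define $\hat h_b:=\sqrt2(e^\ell-1)$. Then $|\hat\chi|^2=\rho_b$, so $h_b$ is a prototype and $F(h_b)=F_b$. Since $e^\ell-1-\ell=O(s^{-2})$ is analytic in the half-plane, its integral along the imaginary axis vanishes. Therefore
$$\|h_b\|^2=2\langle N_b-1-2\operatorname{Re}(e^\ell-1)\rangle=2\langle\psi(N_b)\rangle=\theta_b.$$

To prove (iv), take any prototype, and let $\nu:=\|h\|$ and $\gamma:=1+\nu$. Let $v'+\gamma v=\chi$ with $v(0)=0$, and put
$$m:=(v,\chi)=\gamma\|v\|^2=\int_0^\infty e^{-\gamma t}y(t)\,dt.$$
Integration by parts gives $1=(v'+\gamma v,\chi)=(\gamma+1)m-(v,h)$. Since $h\perp\chi$,
$$|(v,h)|\le\nu\sqrt{m/\gamma-m^2}\le\nu/(2\gamma).$$
Hence $m\ge1/(2\gamma)$. By the Cauchy–Schwarz inequality, $F(h)\ge4\gamma m^2\ge1/\gamma$. Now apply this to $h_b$. $\square$

### 3.3 The lower bound

The next proposition is the first main result of this work.

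**Proposition 3.** *Consider system (2) with any admissible controller. Then*
$$\mathcal F\ \ge\ F_*(\theta)\ \ge\ \frac1{1+\sqrt\theta}.\tag{11}$$

*Proof.* We first show that every integrable scalar function $f$ satisfies
$$\langle\operatorname{tr}f(\Xi)\rangle=\operatorname{tr}(M^{-1})\,\langle f\rangle.\tag{12}$$
Since $\Xi'(\omega)>0$, each ordered eigenvalue of $\Xi$ is an increasing bijection from each of the half-lines $\omega>0$ and $\omega<0$ onto $\mathbb R$. The values at $\xi$ of the $2n$ inverse functions are the roots of $\det(M\omega^2-\xi\omega I-K_e)$. Their sum is $\xi\operatorname{tr}M^{-1}$. This proves (12) for indicator functions of intervals, and hence in general.

Choose $b>0$ with $\theta_b=\theta$. For fixed $\omega$, the expression
$$\mathcal L(P):=2(\operatorname{tr}N-n-\ln\det N)+\lambda\operatorname{tr}P^2-\mu\operatorname{tr}P$$
is convex on the positive definite Hermitian matrices $P$. Its gradient is
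$$I+\Xi^2-2P^{-1}+2\lambda P-\mu I,$$
which vanishes at $P=\rho_b(\Xi)$ by (10). Therefore $\mathcal L(P)\ge\operatorname{tr}f(\Xi)$, with $f(\xi):=L_\xi(\rho_b(\xi))$.

The actual $P$ is positive definite for almost every $\omega$, by Proposition 1(ii). Integrate the last inequality and divide by $\operatorname{tr}M^{-1}$. From (6), (8), (12) and Proposition 2(i), we obtain
$$\theta+\lambda\mathcal F-\mu\ \ge\ \theta_b+\lambda F_b-\mu.$$
Since $\lambda>0$, it follows that $\mathcal F\ge F_b$. $\square$

**Remark 2.** For one link, $D_{\rm eff}:=D/\mathcal F$ is the link damping that would give the same $\int\dot q_l^2\,dt$ with the motor locked. Inequality (11) implies
$$D_{\rm eff}-D\le K\sqrt{MC}.$$

**Remark 3.** For the two-link robot of [1] at $q_*=(-1,1)$, we have $\operatorname{tr}(M^{-1}D)\approx1.41\ \mathrm s^{-1}$. The specification $C\le10^{-3}I$ rad/(N·m) gives $\theta\le1.9$. No admissible controller that meets it can bring $\mathcal F$ below $0.42$.

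## 4 Control design

We now show that (11) is sharp, even when the control signals are saturated and velocities are not measured. Afterwards, we compare the optimum with the controllers of [1].

### 4.1 Saturated control without velocity measurements

Let $\Phi(w):=\alpha^2\sum_i\ln\cosh(w_i/\alpha)$, with $\alpha>0$ and $w$ of any dimension. Consider the controllers
$$\begin{aligned}w&=x_c+B_c\begin{bmatrix}q_l-q_*\\q_m-q_*\end{bmatrix},\qquad\dot x_c=A_c\nabla\Phi(w),\\ u&=-C_c\nabla\Phi(w)-C^{-1/2}\nabla\Phi\big(C^{-1/2}(q_m-q_*)\big).\end{aligned}\tag{13}$$
A prototype $h\neq0$ is called **regular** if $\hat h$ is rational, stable and $O(s^{-2})$. In particular, $h(0)=0$.

**Proposition 4.** *Let $h$ be a regular prototype and $\nu:=\|h\|$. Assume that*
$$\begin{gathered}\nu^2DM^{-1}D<K,\\ K^{-1}DM^{-1}\big(\nu^2K+\|h'\|^2DM^{-1}D\big)M^{-1}DK^{-1}\le J^{-1}.\end{gathered}\tag{14}$$
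*Then, for any $\varepsilon>0$ and $u_{\max}>0$, there is an admissible controller (13) such that:*

*(i) $|u_i|\le u_{\max}$ for all states.*

*(ii) The closed loop is pH, and its equilibrium is globally asymptotically stable for $d=0$.*

*(iii) $\theta=\nu^2$ and $|\mathcal F-F(h)|<\varepsilon$.*

*Proof.* We construct a passive target response, approximate it by position feedback, and then saturate that feedback.

*Step 1: the target.* The derivatives of $\chi$, including $\chi$ itself, span a finite-dimensional space of decaying functions. Choose an orthonormal basis $e_0=\chi,\ e_1=h/\nu,\dots,e_k$ of this space, and write $e_i'=\sum_ja_{ij}e_j$. The matrix $A=(a_{ij})$ is Hurwitz, and $\hat y(s)=[(sI-A)^{-1}]_{00}$. Integration by parts gives $A+A^\top=-cc^\top$ with $c_j=e_j(0)$. In particular $c_1=0$, and the first two rows of $A$ are
$$(-1,\nu,0,\dots,0),\qquad(-\nu,0,a_{12},\dots,a_{1k}).$$
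Moreover, $\kappa^2:=\sum_{j\ge2}a_{1j}^2\le\|h'\|^2/\nu^2$.

Set $\Delta:=\nu^2M^{-1}$, $K_e:=K-\Delta$ and $C:=K_e^{-1}-K^{-1}$. These matrices are positive definite by (14). Consider $k+1$ coupled copies of the links,
$$\dot r_i=v_i,\qquad M\dot v_i=-K_er_i+\sum_ja_{ij}v_j,\tag{15}$$
with the outputs
$$q_l=r_0,\qquad q_m=K^{-1}(\Delta r_0+\nu v_1).$$
In the coordinates $x=(K_e^{1/2}r_i,M^{1/2}v_i)_i$, write this as $\dot x=\mathcal Ax$, $q=Qx$. Then $\operatorname{sym}\mathcal A\le0$. Also, $(\operatorname{sym}\mathcal A)Q^\top=0$ because $c_1=0$.

The matrix $\mathcal A$ is Hurwitz. Indeed, it is invertible, and a nonzero eigenvalue $s$ with $\operatorname{Re}s\ge0$ would force $Ms+K_e/s$ to share an eigenvalue with $A$. This is impossible, since $\operatorname{sym}(Ms+K_e/s)\ge0$.

Let $V:=Q\mathcal A$. Differentiating the outputs shows that $Vx$ has the components
$$v_0\qquad\text{and}\qquad\nu K^{-1}M^{-1}\Big(\sum_{j\ge2}a_{1j}v_j-K_er_1\Big).$$
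Hence $QV^\top=0$ and $VV^\top=\operatorname{diag}\{M,J_e\}^{-1}$, where
$$J_e^{-1}:=\nu^2K^{-1}M^{-1}(K_e+\kappa^2M^{-1})M^{-1}K^{-1}.$$
By (14), $J_e\ge J$.

Now drive the system as $\dot x=\mathcal Ax+V^\top d$. We still have $\dot q=Vx$, so the transfer matrix from $d$ to $\dot q$ is
$$Y^\circ:=V(sI-\mathcal A)^{-1}V^\top,$$
which is stable and positive real. The input $d_m$ does not enter the equations of $r_0$ and $v_0$. These equations read $M\ddot q_l+\dot q_l+K(q_l-q_m)=d_l$, so $Y^\circ$ satisfies (5).

Since $V^\top=-\mathcal AQ^\top$, the static gain from $d$ to $q$ is $QQ^\top$. It is symmetric with upper left block $K_e^{-1}$, and by (5) it equals the matrix in (7). Thus the error index of the target is $\nu^2$.

Finally, (15) gives $Y_{ll}^\circ(s)=\hat y(Ms+K_e/s)$. Hence $P=f(\Xi)$ with $f(\xi)=|\hat\chi(i\xi)|^2$. By (6) and (12), the oscillation index of the target is $F(h)$.

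*Step 2: position feedback.* The open-loop impedance of the robot is
$$Z_p:=\operatorname{diag}\{M,J\}s+\mathbf D+\frac1s\begin{bmatrix}K&-K\\-K&K\end{bmatrix}.$$
The inverse $Z^\circ$ of $Y^\circ$ is positive real, and its first block row is $W_1$. A rational positive real matrix is the sum of a stable proper positive real part and a lossless part. The latter carries the poles on the imaginary axis and at infinity, which are simple with nonnegative Hermitian residues [12].

For $Z^\circ$, the residues at $0$ and $\infty$ are $(QQ^\top)^{-1}$ and $\operatorname{diag}\{M,J_e\}$. Any other such residue has zero first block row, so it is confined to the motor block. Using $J_e\ge J$, we get
$$Z^\circ=Z_p+\operatorname{diag}\{0,\ C^{-1}/s+L(s)\}+R(s).$$
Here $L$ is lossless positive real with no pole at $0$. The matrix $R$ is stable and proper, has zero first block row, and satisfies $\operatorname{sym}(\mathbf D+R)\ge0$ on the imaginary axis. Moving the skew-symmetric constant $L(0)$ into $R$, we may assume $L(0)=0$.

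For $0<\delta<1$, $0<\tau\le\frac12$ and an integer $m\ge1$, define
$$Z_c:=(1-\delta)\varphi R+\operatorname{diag}\Big\{0,\ L\Big(\frac s{1+\tau s+\tau^2s^2}\Big)\Big\},\qquad\varphi(s):=\frac1m\sum_{j=1}^m\frac1{1+\tau^js}.$$
The argument of $L$ vanishes at $0$ and $\infty$, and it has positive real part elsewhere in $\operatorname{Re}s\ge0$. Hence $Z_c$ is stable and strictly proper, and its second summand is positive real.

On the imaginary axis, $0\le\operatorname{Re}\varphi\le1$, and summing two geometric series gives $|\operatorname{Im}\varphi|\le4/m$. Therefore, for $m$ large depending only on $\delta$,
$$\operatorname{sym}(\mathbf D+Z_c)\ \ge\ \delta\mathbf D-\tfrac4m\|R\|_\infty I\ \ge\ \tfrac\delta2\mathbf D.\tag{16}$$

Let $Y_{\delta,\tau}:=(Z_p+\operatorname{diag}\{0,C^{-1}/s\}+Z_c)^{-1}$. Step 3 shows that this is the response of an admissible controller (13). Its static gain is (7), so $\theta=\nu^2$.

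For small $\delta$, the matrix $Y_\delta:=(I-\delta Y^\circ R)^{-1}Y^\circ$ is stable, and $Y_\delta\to Y^\circ$ in $H^2$ as $\delta\to0$. Fix such a $\delta$ and let $\tau\to0$. Then $Y_{\delta,\tau}\to Y_\delta$ almost everywhere on the imaginary axis, with a uniform bound by (16). By (1), the corresponding nonnegative functions $\operatorname{tr}P_{\delta,\tau}$ and $\operatorname{tr}P_\delta$ all satisfy $\langle\operatorname{tr}P\rangle=\operatorname{tr}M^{-1}$. Thus they converge in $L^1$, by Scheffé's lemma. Together with the uniform bound, this gives $\langle\operatorname{tr}P_{\delta,\tau}^2\rangle\to\langle\operatorname{tr}P_\delta^2\rangle$. Choosing first $\delta$ and then $\tau$ small yields (iii).

*Step 3: saturation.* We return to the original coordinates, which preserves (16). Write
$$Z_c=\mathbf C(sI-A_c)^{-1}B_c,\qquad\mathbf C=\begin{bmatrix}0\\C_c\end{bmatrix},$$
with $A_c$ Hurwitz. By (16) and the strict Kalman–Yakubovich–Popov lemma [13], the basis of this realization can be chosen so that
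$$\operatorname{sym}\begin{bmatrix}-\mathbf D&B_c^\top-\mathbf C\\0&A_c\end{bmatrix}<0.\tag{17}$$
With $H_d:=H+\Phi(w)+\Phi(C^{-1/2}(q_m-q_*))$, system (2) in closed loop with (13) and $d=0$ is
$$\begin{bmatrix}\dot q\\\dot p\\\dot x_c\end{bmatrix}=\begin{bmatrix}0&I&0\\-I&-\mathbf D&B_c^\top-\mathbf C\\0&0&A_c\end{bmatrix}\nabla H_d.$$
By (17), this system is pH. The function $H_d$ is positive definite and proper, and $\dot H_d=0$ implies $p=0$ and $w=0$. On an invariant subset of this set, $\dot p=0$ forces $q_l=q_m=q_*$. LaSalle's principle proves (ii).

The Hessian of $H_d$ at the equilibrium is positive definite, so the same argument shows that the linearization is Hurwitz. The linearized controller is $\dot w=A_cw+B_c\dot q$, $u=-C_cw-C^{-1}(q_m-q_*)$. It gives the response $Y_{\delta,\tau}$ for every $\alpha$. Since the entries of $\nabla\Phi$ are bounded by $\alpha$, a small $\alpha$ ensures (i). $\square$

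### 4.2 Sharpness of the trade-off

It remains to choose the prototype. The next proposition is the second main result. In it, *optimal designs* are sought among the admissible controllers (13) with properties (i) and (ii) of Proposition 4, for an arbitrary $u_{\max}>0$.

**Proposition 5.** *(i) Fix $\bar\theta>0$ and $\varepsilon>0$. There is such a controller with*
$$\theta\le\bar\theta,\qquad\mathcal F\le F_*(\bar\theta)+\varepsilon$$
*in each of the following cases:*

- *$M,K,J$ are given, and $\|D\|$ is small enough;*
- *$M,K,D$ are given with $\bar\theta DM^{-1}D\le K$, and $\|J\|$ is small enough.*

*(ii) For every fixed robot (2),*
$$\inf\{\mathcal F:\theta\le\bar\theta\}=1-\sqrt{\bar\theta}+o\big(\sqrt{\bar\theta}\big)\qquad\text{as }\bar\theta\to0.$$
*This holds both over these controllers and over all admissible controllers.*

*Proof.* To prove (i), choose $b>0$ with $\theta_b<\bar\theta$ and $F_b<F_*(\bar\theta)+\varepsilon$. The function $(s+1)\hat h_b$ is analytic in $z=(1-s)/(1+s)$ on the closed unit disc. Let $\pi_k(z)$ be its Taylor polynomials, and let $\chi_b$ be the solution associated with $h_b$.

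There is $j\ge2$ with $(\chi_b,t^je^{-t})\ne0$. Otherwise, all derivatives of $\hat\chi_b$ of order at least two would vanish at $s=1$, and $\chi_b$ would be zero. Define
$$\hat h^{(k)}:=\frac{k\,\pi_k(z)}{(s+k)(s+1)}+\frac{\epsilon_k}{(s+1)^j}.$$
The first summand converges pointwise to $\hat h_b$, and it is dominated by a multiple of $|s+1|^{-1}$. The condition $\|\chi\|=1$ is therefore a quadratic equation in $\epsilon_k$ whose constant term tends to zero and whose linear coefficient has a nonzero limit. It has a solution $\epsilon_k\to0$.

Thus $h^{(k)}$ is a regular prototype for large $k$. By dominated convergence, $\|h^{(k)}\|^2\to\theta_b$ and $F(h^{(k)})\to F_b$. Fix a large $k$; this choice does not depend on the robot. Conditions (14) hold in both stated cases, and Proposition 4 applies.

To prove (ii), note that (11) gives $\mathcal F\ge1-\sqrt{\bar\theta}$. For the converse, fix $k>0$ and take
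$$\hat h=\epsilon\,\hat h^\flat+\frac{\epsilon'}{(s+1)^2},\qquad\hat h^\flat:=\frac k{s+k}\cdot\frac{\sqrt2\,(s-1)}{(s+1)^2}.$$
Direct computation gives
$$(h^\flat,e^{-t})=0,\qquad\|h^\flat\|^2=\big(h^\flat,\sqrt2(1-2t)e^{-t}\big)=\frac k{k+1}.$$
We have $\|\chi\|^2=1+\sqrt2(h,e^{-t})+O(\|h\|^2)$ and $(te^{-t},e^{-t})\neq0$. By the implicit function theorem, $h$ is a regular prototype for a smooth choice $\epsilon'=O(\epsilon^2)$.

The inverse Fourier transform of $(1+\xi^2)^{-2}$ is $\frac14(1+|t|)e^{-|t|}$. Expanding $\langle|\hat\chi|^4\rangle$, we get for $\epsilon>0$
$$F(h)=1+2\sqrt2\,\big(h,(1+t)e^{-t}\big)+O(\epsilon^2)=1-\sqrt{\frac k{k+1}}\;\|h\|+O(\epsilon^2).$$
Both $\|h\|$ and $\|h'\|$ are $O(\epsilon)$, so (14) holds for small $\epsilon$. Moreover, $\|h\|^2$ takes every small positive value. Apply Proposition 4, let $\bar\theta\to0$, and then let $k\to\infty$. $\square$

### 4.3 Comparison with the earlier controllers

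By Proposition 5(ii), the least error that permits a small attenuation $\eta=1-\mathcal F$ is $\theta=\eta^2(1+o(1))$. This order is out of reach when the gain from the link velocities is bounded. Write the linearized controller as $u=-Z_l(s)\dot q_l-Z_m(s)\dot q_m$.

**Proposition 6.** *For each $\beta\ge0$ there is a constant $c$, depending only on $M,K,D$ and $\beta$, with the following property. Every admissible controller with $\|Z_l(s)\|\le\beta$ in $\operatorname{Re}s>0$ satisfies*
$$1-\mathcal F\le c\,\theta.$$
*This covers all admissible controllers without link feedback. With $\beta=4\|D\|$, it covers the controller of [1, Proposition 2] for all gains allowed there.*

*Proof.* Let $T:=(Ms+I+K/s)^{-1}$ be the response with locked motors, so that $2\|T\|_2^2=\operatorname{tr}M^{-1}$. Block inversion of the closed-loop impedance gives
$$X:=Y_{ll}-T=TK\,\frac{Y_{mm}}{s^2}\,(K-sZ_l)\,T.$$
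Expanding $\|T+X\|_2^2$,
$$(1-\mathcal F)\operatorname{tr}M^{-1}\le4\,|\langle\operatorname{tr}XT^*\rangle|.$$
Since $X$ is stable and strictly proper, this integral can be moved to a closed contour in $\operatorname{Re}s>0$ around the poles of $T(-s)$. The contour does not depend on the controller.

With $U$ as in the proof of Proposition 1, we have $Y_{mm}/s^2=C/s-U_{mm}$. Cauchy's formula gives
$$U_{mm}(s)=\Big\langle\frac{\Pi_{mm}/\omega^2}{s-i\omega}\Big\rangle.$$
From $\Pi\ge0$ and (7), it follows that $\|Y_{mm}(s)/s^2\|\le2\|C\|/\operatorname{Re}s$. Hence $1-\mathcal F\le c_1\|C\|$.

Now $C=(K-\Delta)^{-1}-K^{-1}$ and $\|\Delta\|\le\theta\operatorname{tr}M^{-1}$. So $\|C\|\le c_2\theta$ whenever $\theta$ is below a threshold $\theta'>0$ that depends only on the robot. For $\theta\ge\theta'$, we use $1-\mathcal F\le\theta/\theta'$.

Finally, in the original coordinates and the notation of [1], the controller there has
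$$Z_l=(sA_l^{-1}+R_{c_l})^{-1},\qquad A_l=\operatorname{diag}\{\alpha_{l_i}\beta_{l_i}\}.$$
Its gain condition implies $R_{c_l}>\frac14D^{-1}$. Therefore $\|Z_l\|\le4\|D\|$ in $\operatorname{Re}s>0$. $\square$

**Remark 4.** The integral-like term of [1, Proposition 3] can remove the trade-off, and it then necessarily destroys passivity. Its linearization adds $-A_\sigma^2(sI+K_\sigma)^{-1}(q_m-q_*)$ to $u$. Append it to any admissible controller with $\mathcal F<1$, taking $A_\sigma^2=\epsilon I$ and $K_\sigma=\epsilon^2I$. Then $Y_{ll}$ changes by $-Y_{lm}S_\epsilon G_{ml}$, where
$$S_\epsilon:=\epsilon\big((s+\epsilon^2)I+\epsilon G_{mm}\big)^{-1}.$$
For small $\epsilon$, this matrix is uniformly bounded in $\operatorname{Re}s\ge0$. To see it, use $G_{mm}(0)=C>0$ when $|s|\le2\epsilon\|G_{mm}\|_\infty$, and a Neumann series otherwise. Thus the linearized loop remains Hurwitz. Since $S_\epsilon(s)\to0$ for $s\ne0$, the index $\mathcal F$ tends to its former value. Meanwhile, $C$ is replaced by $(C^{-1}+I/\epsilon)^{-1}\to0$, so (11) fails.

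No stable closed loop that violates (11) can be passive from $d$ to $\dot q$. It may still be pH with another Hamiltonian and another passive output, as in the integral designs of [14].

## 5 Conclusions and future work

For gravity-free robots with flexible joints and viscous damping, preserving passivity imposes a trade-off between the small-signal indices $\theta$ and $\mathcal F$. One curve bounds it for every number of links, and no larger function of $\theta$ is a bound for all robots. Saturation, global stability and the absence of velocity sensors do not change this curve. For small attenuations, the optimal error is of the order of the square of the attenuation, while the saturated pH controller of [1] needs at least the first power.

Both indices describe motions that stay in the linear range of the saturation, and this range shrinks with $u_{\max}$. The near-optimal controllers use the model, and we have not bounded their order. The best curve for a fixed robot when $\theta$ is not small, and the corresponding trade-off for large motions, remain open.
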